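# A DIRECT PROOF OF NOLL'S THEOREM ON THE DUPIN INDICATRIX OF A CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Convex functions, second epi derivatives, Dupin indicatrix, gauge, approximate subdifferentials.

## 1. INTRODUCTION

The curvature of a nonsmooth convex function can be described by a set or by a function. The first description goes back to Busemann and Feller [1] and was developed by Hiriart-Urruty and Seeger [2]. It takes a limit of level sets of the second order difference quotients $\Delta_t$ and produces the *Dupin indicatrix*. The second, due to Rockafellar (see [3]), takes an epi limit of the quotients themselves and produces the *second epi derivative* $q$. Noll [4, theorem 3.1] proved that for a convex function either both limits exist or neither does, and that the indicatrix is then $\{q\le \frac12\}$.

Noll's proof goes through Kuratowski convergence of epigraphs. In each direction it builds a family of sequences depending on an error parameter and extracts a diagonal sequence. A third step translates convergence of epigraphs into epi convergence and identifies the indicatrix. One could instead start from the general description of epi convergence by level sets at moving heights (see [5] and [6, proposition 7.7]), but this transfers part of the work to that result and still leaves the passage to a fixed height.

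Here we prove the theorem from the definitions, by writing down the required object in each direction. If $q$ exists and $q(h)\le\frac12$, a recovery sequence $h_n\to h$ is moved into the level sets by

$$h_n\longmapsto \frac{h_n}{\max\{1,\,2\Delta_{t_n}(h_n)\}}. \tag{1.1}$$

This gives the existence of the indicatrix and its equation at once. If the indicatrix $C$ exists, we check that

$$q(h)=\inf\{r^2/2:\ r>0,\ h/r\in C\} \tag{1.2}$$

is the second epi derivative. Convergence of epigraphs, the two diagonal extractions and the identification step are no longer needed, and the proof quotes no other result.

The ingredients are familiar. Rescaling the parameter $t$ is also the basis of [4]. Formula (1.1) is the classical contraction towards a Slater point, as in Robinson [7]. That a second epi derivative of a convex function, once it exists, is a squared gauge is shown in [6, proposition 13.20]; see also [8, Section 4.1]. To find recovery sequences for (1.2) we nearly minimize a distance, a standard device in set convergence [6, Chapter 4]. Related results on the second order subdifferential are due to Seeger [9] and, in reflexive spaces, to Moussaoui and Seeger [10]. We have not examined the proofs in these last two papers. Our contribution is the short argument in Section 3, and we claim no priority for the statements.

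## 2. SECOND EPI DERIVATIVES

Let $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be convex and finite at $x$, and let $y^*\in\partial f(x)$. For $t>0$ put

$$\Delta_t(h)=\frac{f(x+th)-f(x)-t\langle y^*,h\rangle}{t^2}. \tag{2.1}$$

The subgradient inequality says that $\Delta_t\ge0$. Since $\Delta_t$ is convex and vanishes at $0$, we also have

$$\Delta_t(h/c)\le \Delta_t(h)/c\qquad(1\le c<\infty). \tag{2.2}$$

*Definition 2.1.* A function $q:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is the *second epi derivative* of $f$ at $x$ relative to $y^*$ if, for every $h$ and every sequence $t_n\to0^+$,

(α) some sequence $h_n\to h$, called a recovery sequence, satisfies $\Delta_{t_n}(h_n)\to q(h)$;

(β) every sequence $h_n\to h$ satisfies $\liminf \Delta_{t_n}(h_n)\ge q(h)$.

*Remark.* Lower semicontinuity of $q$ need not be required separately. If $a<q(h)$, then (β) gives $\delta>0$ such that $\Delta_t(k)>a$ whenever $t<\delta$ and $\|k-h\|<\delta$. By (α), $q\ge a$ on this open ball.

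## 3. THE DUPIN INDICATRIX

Let $\Gamma_t=\{h:\Delta_t(h)\le\frac12\}$. Following [2, 4], define the lower and upper indicatrices by

$$
\begin{aligned}
\underline{\mathrm{Ind}}&=\{h:\ \text{for every } t_n\to0^+ \text{ there are } h_n\in\Gamma_{t_n} \text{ with } h_n\to h\},\\
\overline{\mathrm{Ind}}&=\{h:\ \text{for some } t_n\to0^+ \text{ there are } h_n\in\Gamma_{t_n} \text{ with } h_n\to h\}.
\end{aligned}
$$

The first set is contained in the second. When they are equal, their common value is the *Dupin indicatrix* $\mathrm{Ind}$. From (2.1) we read off $\Delta_{rt}(h/r)=\Delta_t(h)/r^2$ for $r>0$, so that

$$\Delta_t(h)\le r^2/2\quad\Longleftrightarrow\quad h/r\in\Gamma_{rt}. \tag{3.1}$$

**THEOREM 3.1** (Noll). Let $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be convex and finite at $x$, and let $y^*\in\partial f(x)$. At $x$ and relative to $y^*$, the existence of the Dupin indicatrix is equivalent to the existence of the second epi derivative $q$. When they exist,

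$$\mathrm{Ind}=\{h: q(h)\le\tfrac12\}. \tag{3.2}$$

*Proof.* (1) Suppose $q$ exists. By (β), $\overline{\mathrm{Ind}}\subset\{q\le\frac12\}$. Now let $q(h)\le\frac12$ and $t_n\to0^+$, and take $h_n\to h$ from (α). Then

$$c_n=\max\{1,\,2\Delta_{t_n}(h_n)\}\to1 .$$

Hence $h_n/c_n\to h$, and $h_n/c_n\in\Gamma_{t_n}$ by (2.2). (For the finitely many $n$ with $c_n=\infty$, read $h_n/c_n=0$.) Thus $\{q\le\frac12\}\subset\underline{\mathrm{Ind}}$, so the indicatrix exists and (3.2) holds.

(2) Suppose $C=\mathrm{Ind}$ exists, and define $q$ by (1.2), with $\inf\emptyset=\infty$. Fix $h$ and $t_n\to0^+$.

To prove (β), let $h_n\to h$ and $L=\liminf\Delta_{t_n}(h_n)\ge0$. We may assume $L<\infty$. For any $r>\sqrt{2L}$, (3.1) gives $h_n/r\in\Gamma_{rt_n}$ for infinitely many $n$. So $h/r\in\overline{\mathrm{Ind}}=C$ and $q(h)\le r^2/2$. Hence $q(h)\le L$.

To prove (α), we may assume $q(h)<\infty$, since otherwise $h_n=h$ will do by (β). Put

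$$m_n=\inf_{k}\ \max\{\|k-h\|,\ \Delta_{t_n}(k)-q(h)\}. \tag{3.3}$$

Then $0\le m_n\le\|h\|$, as $k=0$ shows. Whenever $r>0$ and $h/r\in C=\underline{\mathrm{Ind}}$, there are $k_n\to h$ with $k_n/r\in\Gamma_{rt_n}$. Inserting $k_n$ in (3.3) and using (3.1), we get

$$\limsup m_n\le r^2/2-q(h).$$

The infimum of the right-hand side over these $r$ is $0$, so $m_n\to0$. Let $h_n$ attain the infimum (3.3) to within $1/n$. Then $h_n\to h$ and $\limsup\Delta_{t_n}(h_n)\le q(h)$. Together with (β), this gives (α). ∎

*Remark.* Directions with $q(h)=0$ need no special treatment, and the indicatrix may be unbounded or have empty interior. Neither lower semicontinuity of $f$ nor closedness of the indicatrix was used.

## 4. CONSEQUENCES

The proof involves no compactness, so it applies in infinite dimensions. In a normed space, the *Mosco versions* of our two notions arise by letting $h_n\to h$ mean weak convergence in (β) and in $\overline{\mathrm{Ind}}$, while keeping norm convergence in (α) and in $\underline{\mathrm{Ind}}$. Compare [10] for reflexive spaces.

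**PROPOSITION 4.1.** Theorem 3.1 holds with $\mathbb R^d$ replaced by any real normed space $X$ and $y^*\in\partial f(x)\subset X^*$. It holds both for norm convergence and for the Mosco versions of the two notions.

*Proof.* For norm convergence nothing changes. In the Mosco version, weakly convergent sequences enter only when $\overline{\mathrm{Ind}}\subset\{q\le\frac12\}$ is deduced from (β), and when (β) is deduced from $\overline{\mathrm{Ind}}=C$. Both deductions remain valid word for word. The other steps concern norm convergent sequences, to which the weak form of (β) also applies. ∎

We also recover the main application in [4, proposition 4.3], by the duality argument used there. Write $f^*$ for the conjugate of $f$, and $\partial_\varepsilon f(x)=\{z: f(x)+f^*(z)-\langle z,x\rangle\le\varepsilon\}$.

**PROPOSITION 4.2.** In the setting of theorem 3.1, let $f$ be lower semicontinuous. Then the sets

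$$\frac{\partial_\varepsilon f(x)-y^*}{\sqrt{2\varepsilon}} \tag{4.1}$$

converge in the Kuratowski sense as $\varepsilon\to0^+$ if and only if $f$ has a second epi derivative at $x$ relative to $y^*$. Their limit is the indicatrix of $f^*$ at $y^*$ relative to $x$.

*Proof.* We have $f(x)+f^*(y^*)=\langle y^*,x\rangle$ and $x\in\partial f^*(y^*)$. Conjugating (2.1) gives

$$t^2\Delta_t^*(k)=f(x)+f^*(y^*+tk)-\langle y^*+tk,x\rangle=f^*(y^*+tk)-f^*(y^*)-t\langle k,x\rangle .$$

The first equality identifies (4.1) with $\{\Delta_t^*\le\frac12\}$ for $t=\sqrt{2\varepsilon}$. The second shows that $\Delta^*_t$ is the difference quotient of $f^*$ at $y^*$ relative to $x$. By theorem 3.1, the sets (4.1) converge exactly when $\Delta_t^*$ epi converges.

Wijsman's theorem [6, theorem 11.34] states that, for proper lower semicontinuous convex functions $g_n,g$ on $\mathbb R^d$, $g_n$ epi converges to $g$ if and only if $g_n^*$ epi converges to $g^*$. An epi limit of $\Delta_t$ or of $\Delta_t^*$ is such a function: by (α) and (β) it is convex, lower semicontinuous, nonnegative and zero at the origin. Since $\Delta_t^{**}=\Delta_t$, epi convergence of $\Delta_t^*$ is equivalent to that of $\Delta_t$. ∎

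## 5. EXAMPLES

Part (2) of the proof of theorem 3.1 uses the level sets along the rescaled sequences $(rt_n)$. The first example shows that the level sets along $(t_n)$ alone would not suffice.

*Example 5.1.* Let $N=\{6^j,\ 2\cdot6^j: j\in\mathbb Z\}$. Let $f:\mathbb R\to\mathbb R$ be even, equal to $u^2/2$ for $u\in N\cup\{0\}$, and affine between consecutive points of $N$. Then $f$ is convex and strictly increasing on $[0,\infty)$. With $x=y^*=0$ we have $\Gamma_t=[-1,1]$ for every $t\in N$.

Let $t_n$ enumerate $N\cap(0,1]$ in decreasing order. Since $f(6u)=36f(u)$, the quotients $\Delta_{t_n}$ alternate between the continuous functions $\Delta_1$ and $\Delta_2$, and $\Delta_1(2)=2$ while $\Delta_2(2)=\frac52$. So $\Delta_{t_n}(h_n)$ diverges for every $h_n\to2$. The sequence $\Delta_{t_n}$ has no epi limit, although $\Gamma_{t_n}$ is constant.

The second example shows that convexity cannot simply be dropped from the theorem.

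*Example 5.2.* Let $f(u)=-u^2(2+\sin\log|u|)$ with $f(0)=0$. This function is of class $C^1$, with $f'(0)=0$. For $x=y^*=0$ we have $\Delta_t\le0$, so $\Gamma_t=\mathbb R$ for all $t$ and the indicatrix exists. Choose $t_n\to0^+$ with $\sin\log t_n=(-1)^n$. Every sequence $h_n\to1$ then satisfies $\Delta_{t_n}(h_n)=-2-(-1)^n+o(1)$, so there is no second epi derivative.
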